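# Beyond Quadratically Many Outliers: Pass–Memory Bounds for Noisy Hyperplane Recovery in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Principal Component Pursuit (DPCP) fits a hyperplane to $N$ noisy inliers among $M=O(N^2)$ uniform outliers. Its solver sweeps over the data while storing only a few numbers. We ask what it costs to tolerate more outliers. For i.i.d. data from the spherical model in fixed dimension $D\ge4$, the least possible product of passes and bits of memory is $(M/N^2)^{D-1}$, up to logarithmic factors, in two regimes. In both, the noise is a logarithmic factor below the statistical limit or smaller. The first regime is $N^2\le M\le N^{2+1/(7D)}$, and includes noiseless data. The second reaches $M=N^{2+2/(D-2)}/\mathrm{polylog}\,N$, but also requires a lower bound on the noise, which cannot be dropped. The lower bounds use no hardness assumption, and a Hough transform attains them.

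## 1. Motivation

**Problem: learning a hyperplane from corrupted data.** DPCP (Tsakiris & Vidal, 2018) estimates a normal vector from a dataset $\widetilde{\mathcal X}$ by solving

$$\min_b\ \|\widetilde{\mathcal X}^\top b\|_1\quad\text{s.t.}\quad\|b\|_2=1 .$$

Zhu et al. (2018) proved that it tolerates $M=O(N^2)$ uniform outliers. Ding et al. (2019) extended this to noisy inliers, and proved piecewise linear convergence of a projected subgradient method (PSGM) to a neighborhood of the normal.

When the noise is small, exhaustive search tolerates far more than $N^2$ outliers. The appeal of PSGM is its economy: an iteration is one pass over the data, during which $O(D)$ numbers are stored. Reweighted least squares and RANSAC can be run in a similar way. How far can any such method improve on $N^2$?

**Focus of this paper.** Define the *cost* of an algorithm as its number of passes times its memory in bits. Let $\gamma=M/N^2\ge1$ and let $\sigma$ be the noise level. For fixed $D\ge4$ and large $N$ we prove the following, where tildes hide powers of $\log M$.

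| Conditions | Least cost | Reference |
|---|---|---|
| $M\le N^{2+1/(7D)}$ and $0\le\sigma\le c/(\gamma\log M)$ | $\widetilde\Theta(\gamma^{D-1})$ | Theorems 1, 3 |
| $\gamma^{(D-4)/2}(\log M)/N\le\sigma\le c/(\gamma\log M)$ | $\widetilde\Theta(\gamma^{D-1})$ | Theorems 2, 3 |
| $N\ge C\log M$ and $0\le\sigma\le cN/M$ | $\widetilde O(M/N)$ | Corollary 4 |

In the first two regimes, an algorithm with polylogarithmic memory therefore needs $\widetilde\Omega(\gamma^{D-1})$ passes, whatever its loss function, initialization, step size or sampling rule. The third row shows that this law fails for noiseless data beyond $M\approx N^{2+1/(D-2)}$.

## 2. Noisy Hyperplane Recovery with Bounded Memory

Throughout, $D\ge4$, $N\ge2$, $M\ge N^2$ and $\sigma\in[0,1]$. Positive constants $c,C$ depend only on $D$. Put $L=N+M$ and $\varepsilon=N/L$, so that $\varepsilon^2L\le1/\gamma$. Let $\mu$ be the uniform probability measure on $\mathbb S^{D-1}$.

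**Data.**

- The normal $v$ is drawn from $\mu$.
- An outlier has law $\mu$.
- A noisy inlier is the normalized sum of independent $\mathcal N(0,(I-vv^\top)/(D-1))$ and $\mathcal N(0,\sigma^2I/D)$ vectors. Its law is $\nu_v$.
- Given $v$, the points $x_1,\dots,x_L$ are i.i.d. with law $Q_v=(1-\varepsilon)\mu+\varepsilon\nu_v$.

Thus $N$ and $M$ are expected counts. Given the actual counts, this is the spherical model of Ding et al. in random order.

Equivalently, an inlier is a normalized Gaussian vector with covariance $I-(1-\eta^2)vv^\top$, where $\sigma/2\le\eta\le\sigma$. Its height $\tau=\langle x,v\rangle$ is distributed as

$$\eta Z/\sqrt{\chi^2+\eta^2Z^2},\tag{1}$$

with independent $Z\sim\mathcal N(0,1)$ and $\chi^2\sim\chi^2_{D-1}$. For $\sigma>0$, the density of $\nu_v$ with respect to $\mu$ is $g(\langle x,v\rangle)$, where

$$g(t)=\eta^{-1}\big(1+(\eta^{-2}-1)t^2\big)^{-D/2}\le2/\sigma.\tag{2}$$

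**Problem formulation.** An algorithm reads the points $p$ times in the same order. Between points it keeps a state of $s\ge\log_2L$ bits. The next state may be any Borel function of the current state, the exact current point, the time, and a free random seed. The parameters $N,M,\sigma$ are known. The output $\hat b\in\mathbb S^{D-1}$ is a function of the final state and the seed. We write

$$S=ps,\qquad\omega=S^{1/(D-1)} .$$

The algorithm *succeeds* if the angle between $\hat b$ and $\pm v$ is at most $\pi/4$ with probability at least $2/3$.

Let $\Delta$ be the total variation distance between the laws of the final state under $Q_v^L$ and under $\mu^L$, averaged over $v$ and the seed. An output independent of $v$ satisfies $\langle\hat b,v\rangle^2\ge1/2$ with probability at most $2/D\le1/2$. Hence **success implies $\Delta\ge1/6$.**

By (2), the chi-squared divergence of $Q_v^L$ from $\mu^L$ is at most $e^{2/(\gamma\sigma)}-1$. So no estimator succeeds when $\sigma\ge C/\gamma$, which is the statistical limit mentioned above.

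To bound $\Delta$ we may fix the seed. We may also append further i.i.d. points that the algorithm ignores.

## 3. Deterministic Analysis

We first quantify how much is lost by averaging over a hyperplane. Define $(Rf)(v)=\int f\,d\nu_v$. Let $\Pi$ project onto the spherical harmonics of degree at most $\omega$. Norms of functions are taken with respect to $\mu$ or $\mu\otimes\mu$.

Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S^{D-1}$, with $P_j(1)=1$. Let $n_j$ be the dimension of the harmonics of degree $j$. We use the Funk–Hecke and addition formulas, together with the following bounds for $j\ge1$ (Atkinson & Han, 2012, Ch. 2):

$$n_j\le Cj^{D-2},\qquad|P_j(t)|\le C\big(j(1-t^2)\big)^{-(D-2)/2}.$$

**Lemma 1.** *The operator $R$ preserves nonnegativity, constants and integrals. Uniformly in $\sigma\in[0,1]$:*

*(a) $\mathbb E|P_j(\tau)|\le Cj^{-(D-2)/2}$ for $j\ge1$.*

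*(b) $\Pi R$ has a kernel $k$ with $\|k(x,\cdot)\|_2^2\le C\omega$, and $\|(I-\Pi)Rf\|_2^2\le C\omega^{2-D}\|f\|_2^2$.*

*(c) The measure $\int\nu_v\otimes\nu_v\,d\mu(v)$ has a density $K$ with $\|K(x,\cdot)\|_2\le C$. In particular, $\langle Rf,Rf'\rangle\le C\|f\|_1\|f'\|_2$.*

*Proof.* A uniform normal and its inlier form an exchangeable pair, so $R$ is a self-adjoint Markov operator. By (1), $(1-\tau^2)^{-1}\le1+Z^2/\chi^2$. Since $\mathbb E\chi^{-(D-2)}<\infty$, part (a) follows.

On harmonics of degree $j$, $R$ is multiplication by $m_j=\mathbb EP_j(\tau)$. Thus $\|k(x,\cdot)\|_2^2=\sum_{j\le\omega}m_j^2n_j$, and (b) follows from (a).

Finally, $\sum_jm_j^4n_j\le1+C\sum_{j\ge1}j^{2-D}\le C$ because $D\ge4$. So $R^2$ has a kernel $K$ with the stated bound. The identity $\langle Rf,Rf'\rangle=\langle f,R^2f'\rangle$ identifies $K$ as the required density. ∎

For an interval $I$ of positions, the *transcript* $\pi_I$ lists the states on entering and leaving $I$ in every pass. It takes at most $4^S$ values. Let $A_I(\pi)$ be the set of contents $x_I$ that, in every pass, carry the entering state listed in $\pi$ to the leaving state listed in $\pi$. The next lemma is the usual rectangle property of communication protocols (see Bar-Yossef et al., 2004).

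**Lemma 2.** *Let $J_1,\dots,J_k$ be disjoint intervals. The datasets with prescribed transcripts on these intervals form a product $A_{J_1}\times\dots\times A_{J_k}\times A'$, where $A'$ concerns only the remaining points. If the $J_i$ partition $I$, then $A_I(\pi)$ is the disjoint union of the sets $\prod_iA_{J_i}$ over all choices of intermediate states.*

*Proof.* A run produces the prescribed states exactly when each stretch of input carries one prescribed state to the next. Each stretch involves either one $J_i$ or only the remaining points. For the second claim, $x_I$ and the entering states determine the intermediate states. ∎

We also need two inequalities for products.

**Lemma 3.** *(a) For $\ell,\ell'\ge0$ and $a,a'\in\mathbb R$, put $e=(1+a-\ell)_+$ and $\delta=(1-\ell)_+$, and define $e',\delta'$ likewise. Then*

$$1+a+a'-\ell\ell'\le e+e'+a_+\delta'+a'_+\delta .$$

*(b) If all $z_i\ge-1$, then $1-\prod_i(1+z_i)\le|\sum_iz_i|+4\sum_iz_i^2$.*

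*Proof.* (a) Let $y=\min(\ell-1,a_+)$ and define $y'$ likewise. Then $\ell\ell'\ge(1+y)(1+y')$. Moreover $y\ge a-e$, $y'\ge a'-e'$ and $yy'\ge-a_+\delta'-a'_+\delta$.

(b) If some $z_i<-1/2$, the right side exceeds $1$. Otherwise use $\log(1+z)\ge z-z^2$ and $e^t\ge1+t$. ∎

## 4. Probabilistic Analysis

In this section, $\mathbb E$ and $\Pr$ refer to data consisting **only of outliers**. Relations between functions hold almost everywhere.

### 4.1. Information in a transcript

By Lemma 2, given the transcripts of disjoint intervals, their contents and the remaining points are independent. The content of $I$ then has law $\mu^I(\cdot\mid A_I)$, where $A_I=A_I(\pi_I)$. Define

$$\kappa_I=\log\frac1{\mu^I(A_I)},\qquad\ell_I(v)=\frac{Q_v^I(A_I)}{\mu^I(A_I)},\qquad\delta_I=(1-\ell_I)_+ .$$

**Lemma 4.** *(a) $\Pr(\kappa_I>2S+t)\le e^{-t}$ for $t\ge0$. Hence $\mathbb E\kappa_I^2\le CS^2$.*

*(b) If $J_1,\dots,J_k$ partition $I$, then $\ell_I\ge\mathbb E[\prod_i\ell_{J_i}\mid\pi_I]$.*

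*(c) If $J\subset I$, then $\mathbb E[\varphi(x_J)\mid\pi_I]=\mathbb E\big[\mathbb E[\varphi(x_J)\mid\pi_J]\mid\pi_I\big]$ for bounded $\varphi$.*

*(d) If $I$ is the whole stream, then $\Delta\le\mathbb E\|\delta_I\|_1$.*

*Proof.* (a) Sum the inequality $\Pr(\pi_I=\pi)\le\mu^I(A_I(\pi))$ over the at most $4^S$ transcripts concerned.

(b) The right side is the sum of $Q_v^I(\prod_iA_{J_i})/\mu^I(A_I)$ over those rectangles in Lemma 2 that have positive $\mu^I$-measure.

(c) The transcript $\pi_I$ is a function of $\pi_J$ and the points outside $J$. Given $\pi_J$, those points are independent of $x_J$.

(d) On transcripts of positive probability, $\ell_I(v)$ is the likelihood ratio. So $\mathbb E\delta_I(v)$ is the total variation distance between the two transcript laws, and the transcript includes the final state. ∎

Let $f_I$ be the conditional density of $x_t$ given $\pi_I$, averaged over $t\in I$. Split $f_I-1$ into a *light* and a *heavy* part:

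$$f_I^\flat=\min(f_I,2)-1,\qquad f_I^\sharp=(f_I-2)_+ .$$

Informally, counters contribute to the light part and stored points to the heavy part. The exponent $D-1$ comes from the next lemma.

**Lemma 5.** *We have $\|f_I^\flat\|_2^2+\|f_I^\sharp\|_1\le C\kappa_I/|I|$. If $|I|\ge S^2$, then $\mathbb E\|Rf_I^\flat\|_2^2\le C\omega/|I|$.*

*Proof.* The conditional law of $x_I$ has relative entropy $\kappa_I$ with respect to the product measure $\mu^I$. Superadditivity and convexity give $\int f_I\log f_I\,d\mu\le\kappa_I/|I|$. The first claim follows from $t\log t-t+1\ge c\min\{(t-1)^2,|t-1|\}$.

Write $B=|I|$. By Lemma 1(b),

$$\mathbb E\|(I-\Pi)Rf_I^\flat\|_2^2\le C\omega^{2-D}S/B=C\omega/B .$$

For the low degrees, we have

$$\Pi Rf_I^\flat=\mathbb E\Big[\frac1B\sum_{t\in I}\big(k(x_t,\cdot)-1\big)\Bigm|\pi_I\Big]-\Pi Rf_I^\sharp .$$

The summands are independent and centered, so by Jensen's inequality the first term has mean squared norm at most $C\omega/B$. The second has mean squared norm at most $C\omega\,\mathbb E\|f_I^\sharp\|_1^2\le C\omega S^2/B^2\le C\omega/B$. ∎

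### 4.2. A lower bound at every noise level

**Theorem 1.** *Let $D\ge4$, $M\ge N^2$ and $\sigma\in[0,1]$. Every algorithm with $\Delta\ge1/6$, and hence every successful algorithm, satisfies*

$$ps\ \ge\ \min\Big\{c\Big(\frac{M}{N^2\log^2M}\Big)^{D-1},\ \Big(\frac MN\Big)^{1/7}\Big\}.$$

*If $M\le N^{2+1/(7D)}$, the minimum equals the first term.*

The difficulty is that an algorithm with more than about $\gamma$ words of memory can hold a true inlier at some moment. The proof must use the fact that such points are later forgotten. We approximate $\ell_I-1$ by a term that is additive under conditional expectation, and accumulate only the approximation errors.

*Proof.* Assume $S^7\le M/N$, so that $\varepsilon S^7\le1$. Pad the stream to a length $T=2^\lambda\in[L,2L)$. Let $B_0\le T$ be the power of two in $[S^3,2S^3)$. The dyadic intervals of length at least $B_0$ form a binary tree, whose *leaves* have length $B_0$.

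**Step 1: the approximation.** Let $q_j\le(\varepsilon B_0)^j$ be the probability that a leaf drawn from $Q_v$ contains exactly $j$ inliers. For a node $I$, let $F_I$ be the conditional density of $(x_t,x_{t'})$ given $\pi_I$, averaged over ordered pairs $t\ne t'$ in a common leaf of $I$. With $m=|I|/B_0$, define

$$u_I=mq_1Rf_I^\flat,\qquad h_I=mq_1Rf_I^\sharp,\qquad z_I(v)=mq_2\iint(F_I-1)\,d\nu_v\,d\nu_v,$$

$$a_I=u_I+h_I+z_I,\qquad e_I=(1+a_I-\ell_I)_+ .$$

The function $a_I$ is linear in $(f_I-1,F_I-1)$. So if $I$ has children $J,J'$, Lemma 4(c) gives $a_I=\mathbb E[a_J+a_{J'}\mid\pi_I]$. Lemmas 4(b) and 3(a) then give

$$e_I\le\mathbb E\big[e_J+e_{J'}+(a_J)_+\delta_{J'}+(a_{J'})_+\delta_J\bigm|\pi_I\big].\tag{3}$$

For a leaf $H$, conditioning on the inlier positions gives

$$\ell_H\ge q_0+q_1Rf_H+q_2\iint F_H\,d\nu_v\,d\nu_v .$$

A leaf contains at least $j$ inliers with probability at most $(\varepsilon B_0)^j$. Therefore

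$$e_H\le(\varepsilon B_0)^3,\qquad\delta_H\le\varepsilon B_0\,R|f_H^\flat|+(\varepsilon B_0)^2.\tag{4}$$

Put $r_B=\min(1,\varepsilon B)$. For a node $I$ of length $B$, we have $\ell_I\ge(1-\varepsilon)^B$ and $h_I\ge0$. Hence

$$\delta_I\le r_B,\qquad\delta_I\le|u_I|+|z_I|+e_I.\tag{5}$$

**Step 2: three estimates.** For nodes $J,J'$ of length $B$, we claim that

$$\mathbb E\|u_J\|_2^2\le C\varepsilon^2B\omega,\qquad r_B\,\mathbb E\|z_J\|_1\le C\varepsilon^2B,\qquad\mathbb E\langle h_J,\delta_{J'}\rangle\le C\varepsilon^2B.\tag{6}$$

The first estimate follows from Lemma 5, since $mq_1\le\varepsilon B$.

For the second, apply superadditivity of relative entropy to a perfect matching of positions within the leaves, and average over such matchings. This gives $\int F_J\log F_J\le2\kappa_J/B$, and hence $\|\sqrt{F_J}-1\|_2^2\le2\kappa_J/B$. Also $\mathbb EF_J=1$. By Cauchy–Schwarz and Lemma 1(c),

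$$\mathbb E\int|F_J-1|K\le\Big(\mathbb E\|\sqrt{F_J}-1\|_2^2\Big)^{1/2}\Big(2\,\mathbb E\int(F_J+1)K^2\Big)^{1/2}\le C\sqrt{S/B}.$$

Now $\|z_J\|_1\le mq_2\int|F_J-1|K$, with $mq_2\le\varepsilon^2BB_0$. Since $r_B\le\sqrt{\varepsilon B}$,

$$r_B\,\mathbb E\|z_J\|_1\le C\varepsilon^2B\cdot B_0\sqrt{\varepsilon S}\le C\varepsilon^2B .$$

For the third, use Lemma 4(b), the inequality $1-\prod_H\ell_H\le\sum_H\delta_H$, and (4). They give

$$\delta_{J'}\le\sum_{\text{leaves }H\subset J'}\big(\varepsilon B_0R\varphi_H+(\varepsilon B_0)^2\big),\qquad\varphi_H=\mathbb E\big[|f_H^\flat|\bigm|\pi_{J'}\big].$$

By Lemma 5, $\mathbb E\|\varphi_H\|_2^2\le CS/B_0$ and $mq_1\|f_J^\sharp\|_1\le C\varepsilon\kappa_J$. Lemma 1(c) and Cauchy–Schwarz now yield

$$\mathbb E\langle h_J,\delta_{J'}\rangle\le C\varepsilon S\,\frac B{B_0}\Big(\varepsilon B_0\sqrt{S/B_0}+\varepsilon^2B_0^2\Big)=C\varepsilon^2B\Big(\sqrt{S^3/B_0}+\varepsilon SB_0\Big).$$

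The last bracket is at most $3$, which proves (6).

**Step 3: the recursion.** Multiplying the second inequality in (5) by $\delta_I$ gives $\delta_I^2\le\delta_I|u_I|+r_B|z_I|+e_I$. Thus $\delta_I^2\le u_I^2+2r_B|z_I|+2e_I$. For siblings $J,J'$ of length $B$, it follows that

$$(a_J)_+\delta_{J'}\le\lambda u_J^2+\frac{u_{J'}^2+2r_B|z_{J'}|+2e_{J'}}{4\lambda}+h_J\delta_{J'}+r_B|z_J| .$$

Let $\mathcal E(B)$ be the sum of $\mathbb E\|e_I\|_1$ over the $T/B$ nodes of length $B$. By (3), (4) and (6),

$$\mathcal E(2B)\le\Big(1+\frac1{2\lambda}\Big)\mathcal E(B)+C\lambda\varepsilon^2T\omega,\qquad\mathcal E(B_0)\le\varepsilon^3B_0^2T\le4\varepsilon^2T .$$

There are at most $\lambda$ levels above the leaves, and $\varepsilon^2T\le2/\gamma$. So $\mathcal E(T)\le C\lambda^2\omega/\gamma$.

At the root $r_T=1$. Lemma 4(d), (5) and (6) therefore give

$$\Delta\le C\sqrt{\omega/\gamma}+C\lambda^2\omega/\gamma .$$

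Hence $\Delta\ge1/6$ forces $\omega\ge c\gamma/\log^2M$, as claimed. Finally, $M\le N^{2+1/(7D)}$ implies $\gamma^{7(D-1)}\le N\le M/N$. ∎

### 4.3. A longer range in the presence of noise

Noise limits the value of a stored point, and this extends the bound to much larger $M$.

**Theorem 2.** *Let $D\ge4$ and $M\ge N^2$. There is a constant $C_0$ such that, if $C_0(N/M)\log M\le\sigma\le N^2/M$, every algorithm with $\Delta\ge1/6$ satisfies*

$$ps\ \ge\ c\min\Big\{\Big(\frac M{N^2}\Big)^{D-1},\ \frac{\sigma^2M^3}{N^4\log^2M}\Big\}.$$

*In particular, $ps\ge c\gamma^{D-1}$ whenever $\gamma^{(D-4)/2}(\log M)/N\le\sigma\le1/\gamma$.*

We use two published inequalities.

- **(Talagrand, 1988.)** Let $\varphi:\mathbb R^B\to\mathbb R$ be convex and $\sqrt V$-Lipschitz, and let $\xi$ be uniform on $\{\pm1\}^B$. Then $\mathbb Ee^{t(\varphi(\xi)-\mathbb E\varphi(\xi))}\le e^{Ct^2V}$ for all real $t$.
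- **(Rudelson, 1999; Oliveira, 2010.)** Let $W_1,\dots,W_B$ be i.i.d. vectors in a Hilbert space, with $\|W_t\|\le r$. Then $\mathbb E\|\sum_tW_t\otimes W_t\|\le C(B\|\mathbb EW_1\otimes W_1\|+r^2\log2B)$.

The symmetrization in Step 3 follows Panchenko (2003).

*Proof.* **Step 1: blocks.** Let $B=\lfloor c_1\sigma/(\varepsilon^2\log M)\rfloor$. We choose $c_1$ small and then $C_0$ large. The hypotheses give $1\le B\le L$. Pad the stream and cut it into $k=\lceil L/B\rceil$ blocks $J_i$ of length $B$. Then $kB\le2L$ and $k\le C\varepsilon^2L(\log M)/\sigma$.

Let $\rho=\log(1+\varepsilon g/(1-\varepsilon))$, so that $0\le\rho\le2\varepsilon g$. Let $W_x(v)$ be $\rho(\langle x,v\rangle)$ minus its mean. By (2),

$$\|W_x\|_2^2\le8\varepsilon^2/\sigma,\qquad|W_x|\le4\varepsilon/\sigma .$$

The likelihood ratio of a block is $\Lambda=e^{\beta+Y}$, where $Y=\sum_tW_{x_t}$. Here $\beta$ is a constant, and $\beta\le0$ by Jensen's inequality.

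Let $\psi(t)=e^t$ for $t\le1$ and $\psi(t)=et$ for $t>1$. This function is convex, $e$-Lipschitz and at most $e^t$. Set $G=\psi(\beta+Y)$ and $\alpha=\mathbb EG(v)$, which does not depend on $v$.

With our choice of constants, Bernstein's inequality gives $\Pr(Y(v)>1)\le M^{-4}$. Also $\mathbb E\Lambda^2\le e^{2B\varepsilon^2/\sigma}\le4$. Cauchy–Schwarz yields

$$0\le1-\alpha\le\mathbb E[\Lambda\mathbf 1_{Y>1}]\le2M^{-2}.$$

For a block $J$, put $y=\mathbb E[G\mid\pi_J]-\alpha$. Then $\ell_J\ge\alpha+y\ge0$. We will show that

$$\mathbb E\|y\|_2^2\le C\varepsilon^2\big(B\omega+S(\log M)/\sigma\big).\tag{7}$$

**Step 2: low degrees.** By Lemma 1(a), the Funk–Hecke multipliers of $\rho$ satisfy $|\rho_j|\le C\varepsilon j^{-(D-2)/2}$ for $j\ge1$. Thus

$$\mathbb E\|\Pi Y\|_2^2=B\sum_{1\le j\le\omega}\rho_j^2n_j\le C\varepsilon^2B\omega .$$

Define $\bar W_x=(I-\Pi)W_x$, $\bar G=\psi(\beta+\sum_t\bar W_{x_t})$ and $\bar y=\mathbb E[\bar G\mid\pi_J]-\mathbb E\bar G$. Since $\psi$ is Lipschitz, $\mathbb E\|y-\bar y\|_2^2\le C\varepsilon^2B\omega$.

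**Step 3: high degrees.** For block contents $X=(x_t)$, let $\Gamma(X)=\|\sum_t\bar W_{x_t}\otimes\bar W_{x_t}\|$. The covariance of $\bar W_x$ has norm $\sup_{j>\omega}\rho_j^2$. Rudelson's inequality gives

$$\mathbb E\Gamma\le C\varepsilon^2\big(B\omega^{2-D}+(\log M)/\sigma\big).\tag{8}$$

Fix a function $a\ge0$ with $\|a\|_2\le1$, and put $\Phi(X)=\langle a,\bar G\rangle$. Let $X'$ be an independent copy of $X$, and let

$$V=\Big\|\sum_t(\bar W_{x_t}-\bar W_{x'_t})^{\otimes2}\Big\|\le2\Gamma(X)+2\Gamma(X').$$

Swap $x_t$ and $x'_t$ according to independent signs $\xi_t$. This preserves both $V$ and the law of $(X,X')$. After swapping, the two values of $\Phi$ are $\varphi(\xi)$ and $\varphi(-\xi)$, where $\varphi$ is convex and $C\sqrt V$-Lipschitz. Talagrand's inequality and Cauchy–Schwarz give $\mathbb Ee^{t(\Phi(X)-\Phi(X'))-Ct^2V}\le1$. Jensen's inequality in $X'$ then gives

$$\mathbb E\exp\big(t(\Phi(X)-\mathbb E\Phi)-Ct^2(\Gamma(X)+\mathbb E\Gamma)\big)\le1 .$$

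Restrict this expectation to $A_J$, which has measure $e^{-\kappa_J}$, and apply Jensen's inequality again. For every transcript of positive probability, every such $a$ and every real $t$,

$$t\langle a,\bar y\rangle\le\kappa_J+Ct^2\big(\mathbb E[\Gamma\mid\pi_J]+\mathbb E\Gamma\big).$$

Optimize in $t$, and take $a$ proportional to the positive and negative parts of $\bar y$ in turn. This gives

$$\|\bar y\|_2^2\le C\kappa_J\big(\mathbb E[\Gamma\mid\pi_J]+\mathbb E\Gamma\big).$$

We have $\Gamma\le8B\varepsilon^2/\sigma$ and $\log B\le S$. By Lemma 4(a), $\mathbb E(\kappa_J-2S-\log B)_+\le1/B$. Therefore $\mathbb E\|\bar y\|_2^2\le CS\,\mathbb E\Gamma+C\varepsilon^2/\sigma$. Together with (8) and Step 2, this proves (7).

**Step 4: combining the blocks.** Distinct blocks are independent, and by Lemma 2 they remain independent given their transcripts. So for $i\ne j$,

$$\mathbb E[y_i(v)y_j(v)]=\mathbb E[(G_i(v)-\alpha)(G_j(v)-\alpha)]=0 .$$

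Apply Lemma 4(b,d), and then Lemma 3(b) to the numbers $y_i/\alpha$. We obtain $\Delta\le k(1-\alpha)+C(\sqrt U+U)$, where by (7)

$$U=\sum_i\mathbb E\|y_i\|_2^2\le C\Big(\frac\omega\gamma+\frac{SN^4\log^2M}{\sigma^2M^3}\Big).$$

Since $k(1-\alpha)\le4/M\le4\omega/\gamma$, the main claim follows.

For the last assertion, the second term of the minimum equals $\gamma^3(\sigma N/\log M)^2\ge\gamma^{D-1}$. The main hypothesis holds if $\gamma\ge C_0$. If $\gamma<C_0$, the assertion is trivial for small $c$. ∎

### 4.4. Comparison with the state of the art

The closest earlier result concerns the *needle problem*, in which one symbol recurs with probability $\varepsilon$ in an otherwise uniform stream. Lovett & Zhang (2023) proved that detecting it costs $\widetilde\Omega(1/(\varepsilon^2L))$, and Braverman et al. (2024) removed the logarithm. Assign a random normal to each symbol and replace each occurrence by a fresh inlier. This gives a lower bound of order $M/N^2$ for detecting a hyperplane, so the quadratic barrier for detection at polylogarithmic cost follows from their work. The needle bound is nearly tight, however, so this reduction cannot give more. Theorems 1 and 2 raise the exponent from $1$ to the optimal $D-1$ in their respective ranges.

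Other multi-pass bounds for planted structure (Dagan & Shamir, 2018; Dudeja & Hsu, 2024; Garg et al., 2026) draw their strength from a growing dimension. So do the hardness result of Hardt & Moitra (2013) for adversarial outliers and the quadratic statistical query bound of Diakonikolas et al. (2025) for contaminated regression. In fixed dimension, Li, Lin & Woodruff (2023) used spherical harmonics to bound the memory needed to approximate $\|\widetilde{\mathcal X}^\top b\|_1$ on worst-case data. Their bound concerns the objective value, whereas ours concern recovery from random data by any method.

## 5. Slab Counting Method

The matching algorithm is a Hough transform (Duda & Hart, 1972). The only choice to make is its resolution.

- **Width:** $w\leftarrow c_2/(\gamma\log M)$, for a small constant $c_2$.
- **Candidates:** a $(w/2)$-net $\mathcal B$ of the sphere, with $|\mathcal B|\le Cw^{-(D-1)}$.
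- **Counts:** $n(b)\leftarrow\#\{t:|\langle x_t,b\rangle|\le w\}$ for $b\in\mathcal B$.
- **Output:** $\hat b\leftarrow\arg\max_{b\in\mathcal B}n(b)$.

**Theorem 3.** *Suppose $M\ge N^2$, $N\ge C_1\log M$ and $\sigma\le c/(\gamma\log M)$, with $C_1$ large and $c$ small. With probability at least $1-1/M$, the angle $\theta$ between $\hat b$ and $\pm v$ satisfies $\sin\theta\le Cw\le1/\sqrt2$. For every memory size $C\log M\le s\le C|\mathcal B|\log M$, the method can be run with*

$$ps\le C\gamma^{D-1}\log^DM .$$

*Proof.* All slabs have the same $\mu$-measure $q\le Cw$. So $n(b)$ is binomial with mean $Mq+N\nu_v(|\langle x,b\rangle|\le w)$.

By (1), $\mathbb E|\tau|\le C\sigma$. A candidate within $w/2$ of $v$ therefore has mean count at least $Mq+3N/4$.

Now let $b$ make angle $\theta$ with $\pm v$. Write an inlier as $z/\|z\|$ with $z\sim\mathcal N(0,I-(1-\eta^2)vv^\top)$. Then $\langle z,b\rangle$ has variance at least $\sin^2\theta$, so

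$$\nu_v(|\langle x,b\rangle|\le w)\le\Pr(\|z\|^2>8D)+\frac{w\sqrt{8D}}{\sin\theta}\le\frac14$$

whenever $\sin\theta\ge8\sqrt{8D}\,w$. Such a candidate has mean count at most $Mq+N/4$.

Each count has variance at most $CMw+N$. By Bernstein's inequality, it deviates from its mean by $N/4$ or more with probability at most $2\exp(-c\min\{(\log M)/c_2,N\})$. Choose $c_2$ small and then $C_1$ large. Then $|\mathcal B|\le CM^{D-1}$, and a union bound proves the first claim.

With $s$ bits we can score $\Omega(s/\log M)$ candidates per pass and retain the best so far. Hence $ps\le C|\mathcal B|\log M$. ∎

For very small noise it is enough to keep a subsample, as in the probabilistic Hough transform of Kiryati et al. (1991).

**Corollary 4.** *If $M\ge N^2$, $N\ge C_1\log M$ and $\sigma\le cN/M$, some one-pass algorithm succeeds with $O((M/N)\log^2M)$ bits.*

*Proof.* Use only the first $L'=\lceil C_1\varepsilon^{-1}\log M\rceil$ points. The expected counts are $N'=\varepsilon L'\le N$ and $M'=N'M/N$. They satisfy the hypotheses of Theorem 3, whose proof does not need integer counts. For each point, store the set of slabs that contain it. The slabs are bounded by $M^{O(1)}$ hyperplanes in $\mathbb R^D$, so only $M^{O(1)}$ such sets occur. Each point thus takes $O(\log M)$ bits, and the stored data determine all counts. ∎

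## 6. Consequences for Planes in 3D

Ding et al. fit a road plane to a 3D point cloud, which in homogeneous coordinates is the case $D=4$. Our conclusions concern the spherical model, not measured road data. Write $M=N^a$ with fixed $2<a<3$.

- If $\sigma=N^{-b}$ with fixed $a-2<b<1$, the least cost is $N^{3(a-2)+o(1)}$. As $a$ approaches $3$, it approaches the size of the whole dataset.
- If $a\le2+1/28$, the same cost is necessary and sufficient at every smaller noise level, including $\sigma=0$.
- If $a>5/2$, noiseless data need cost at most $N^{a-1+o(1)}$, which is polynomially smaller. A vanishing amount of noise therefore raises the cost by a power of $N$.

We have not determined the least cost at very small noise when $M$ is well above $N^{2+1/(7D)}$. For noiseless data, the range of the law $(M/N^2)^{D-1}$ ends at an exponent between $2+1/(7D)$ and $2+1/(D-2)$.
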